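\documentclass[leqno,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb R}\def\oR{\overline{\R}}\def\B{\mathbb B}
\def\ph{\varphi}\def\lm{\lambda}\def\ve{\varepsilon}\def\dd{\delta}\def\al{\alpha}
\def\ox{\bar x}\def\ov{\bar v}\def\oz{\bar z}\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Prox}{Prox}

\begin{document}
\begin{center}
{\bf\Large Variational Convexity of Functions\\[0.5ex] via Local Inversion of Moreau Envelopes}\\[1.5ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}. This paper gives an elementary proof of a theorem of Khanh, Mordukhovich and Phat: a lower semicontinuous prox-bounded function is variationally convex if and only if it is prox-regular and its Moreau envelopes are locally convex. First we show that a convex minorant certifies variational convexity exactly when it locally has the same envelope as the given function. Then we obtain such a minorant from the envelope by an explicit formula. The proof needs neither the subgradient characterizations of variational convexity nor the differentiability of envelopes. The same argument covers variational strong convexity with the exact moduli.}

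\section{Introduction}

The notion of {\em variational convexity} is due to Rockafellar \cite{r19}. It requires a lower semicontinuous (l.s.c.) function $\ph\colon\R^n\to\oR:=(-\infty,\infty]$ to have a local convex minorant with the same subgradients and values as $\ph$ in a localization around a pair $(\ox,\ov)\in\gph\partial\ph$. We call this minorant a {\em convex model}. The principal theorem of Khanh, Mordukhovich and Phat \cite[Theorem~3.2]{kmp} says that a prox-bounded function has this property if and only if it is {\em prox-regular} at $\ox$ for $\ov$ and its {\em Moreau envelope} $e_\lm\ph$ is convex around $\ox+\lm\ov$ for small $\lm>0$. This theorem and its strong counterparts \cite[Theorems~4.4 and~4.5]{kmp} underlie the second-order characterizations in that paper.

The proof in \cite{kmp} rests on two substantial results. One is Rockafellar's description of variational convexity by local monotonicity and by a subgradient inequality \cite[Theorem~1]{r19}, which supplies the convex model. The other is the ${\cal C}^{1,1}$-smoothness of envelopes of prox-regular functions, with the resolvent formula for their gradients \cite[Proposition~13.37]{rw}. Rockafellar later gave a new proof of his characterization \cite{r26}. Khanh, Khoa, Mordukhovich and Phat \cite{kkmp} extended the theory to infinite dimensions. They build the model as a supremum of affine functions, following \cite{r19}, and identify its subgradients by epi-convergence. Related work connects variational convexity with firm nonexpansiveness of proximal mappings \cite{r21} and with level proximal subdifferentials \cite{lwy}, and tracks the modulus of convexity under Moreau regularization \cite{ar,pr}.

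Our purpose is to prove the theorem {\em directly from the definitions}, by comparing function values. There are two observations. First, an l.s.c.\ convex minorant $\psi$ of $\ph$ is a model exactly when $e_\lm\psi=e_\lm\ph$ around $\ox+\lm\ov$. Since $e_\lm\psi$ is convex, one implication follows at once. Second, if $e_\lm\ph$ is locally convex, such a minorant is given near $\ox$ by
\begin{equation}\label{idea}
\psi(x)=\sup_{u\ \text{near}\ \lm\ov}\Big\{e_\lm\ph(x+u)-\frac1{2\lm}\|u\|^2\Big\},
\end{equation}
which is a supremum of convex functions. Neither of the two results above is used or reproved.

Formula \eqref{idea} has a classical origin. With $u$ unrestricted, it is the {\em proximal hull} \cite[Example~1.44]{rw}, and it is the {\em deconvolution} by which Hiriart-Urruty and Plazanet \cite{hp} recover a convex function from its envelope. For the global equivalence between convexity of $\ph$ and of $e_\lm\ph$, see Wang \cite{w}. Identifying a subgradient pair through a quadratically perturbed minimization is also a known device; see the proofs of \cite[Proposition~13.37]{rw}, \cite[Theorem~1]{r19}, and \cite[Theorem~3.4]{kkmp}. The contribution here is to show that {\em localized} deconvolution produces Rockafellar's convex model, and that one chain of inequalities verifies this.

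Section~\ref{sec:prel} contains the definitions and their immediate consequences. Section~\ref{sec:vc} proves the main theorem, and Section~\ref{sec:svc} treats variational strong convexity. Section~\ref{sec:concl} compares the argument with the original one.

\section{Preliminaries and Discussions}\label{sec:prel}

All functions with values in $\oR$ are assumed proper, and $\B_\dd(x)$ is the closed ball with center $x$ and radius $\dd$. The symbol $\partial$ denotes the {\em limiting subdifferential} \cite[Definition~8.3]{rw}. We need only three of its properties: it contains all regular (Fr\'echet) subgradients, it depends only on the values of the function near the point, and for convex functions it is the subdifferential of convex analysis.

Given $\lm>0$, write $q(y):=\|y\|^2/(2\lm)$. The {\em Moreau envelope} and the {\em proximal mapping} of $f\colon\R^n\to\oR$ are
$$
e_\lm f(z):=\inf_{y}\big\{f(y)+q(y-z)\big\},\qquad\Prox_{\lm f}(z):=\mathop{\rm argmin}_{y}\big\{f(y)+q(y-z)\big\}.
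$$
The function $f$ is {\em prox-bounded} if $e_\lm f(z)>-\infty$ for some $\lm$ and $z$. Expanding the square gives
\begin{equation}\label{square}
q(y-z)=q(x-z)-\la v,y-x\ra+q(y-x)\quad\text{whenever }\;z=x+\lm v.
\end{equation}
Thus $x\in\Prox_{\lm f}(x+\lm v)$ means that $f(y)\ge f(x)+\la v,y-x\ra-q(y-x)$ for all $y$. In particular,
\begin{equation}\label{fermat}
p\in\Prox_{\lm f}(z)\;\Longrightarrow\;(z-p)/\lm\in\partial f(p).
\end{equation}

An l.s.c.\ function $\ph$ is {\em prox-regular} at $\ox$ for $\ov\in\partial\ph(\ox)$ if, for some $\ve>0$ and $r\ge0$,
\begin{equation}\label{preg}
\ph(y)\ge\ph(x)+\la v,y-x\ra-\frac r2\|y-x\|^2
\end{equation}
whenever $x,y\in\B_\ve(\ox)$, $v\in\partial\ph(x)\cap\B_\ve(\ov)$, and $\ph(x)<\ph(\ox)+\ve$. A function $f$ is {\em strongly convex with modulus} $\sigma>0$ on a convex set if $f-\frac\sigma2\|\cdot\|^2$ is convex there. The following definition comes from \cite{r19}.

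\begin{Definition}[\bf variational convexity]\label{def}
An l.s.c.\ function $\ph\colon\R^n\to\oR$ is {\em variationally convex} at $\ox$ for $\ov\in\partial\ph(\ox)$ if one can find convex neighborhoods $U$ of $\ox$ and $V$ of $\ov$, a number $\ve>0$, and an l.s.c.\ convex function $\psi\le\ph$ on $U$ such that, with $U_\ve:=\{x\in U\mid\ph(x)<\ph(\ox)+\ve\}$,
\begin{equation}\label{model}
(U_\ve\times V)\cap\gph\partial\ph=(U\times V)\cap\gph\partial\psi,
\end{equation}
and $\ph(x)=\psi(x)$ for every pair $(x,v)$ in this set. If $\psi$ can be chosen strongly convex with modulus $\sigma>0$, then $\ph$ is {\em variationally strongly convex} with this modulus.
\end{Definition}

We record three standard consequences of the definitions; cf.\ \cite[Remark~2.4]{kmp} and \cite[Proposition~8.46]{rw}.

\begin{Remark}[\bf convex models and quadratic minorants]\label{rem}\

{\bf(i)} In Definition~\ref{def}, we may reset $\psi$ to $\infty$ outside a small closed ball around $\ox$ and replace $U$ by the interior of that ball. This preserves all the requirements, including the modulus. Hence we may take $\psi$ to be l.s.c.\ and convex on all of $\R^n$. Such a function is called a {\em convex model} of $\ph$ at $(\ox,\ov)$.

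{\bf(ii)} Variational convexity implies prox-regularity with $r=0$. Indeed, for $(x,v)$ in the set \eqref{model} and $y\in U$,
$$
\ph(y)\ge\psi(y)\ge\psi(x)+\la v,y-x\ra=\ph(x)+\la v,y-x\ra.
$$

{\bf(iii)} If $\ph$ is prox-bounded and prox-regular with constants $\ve$ and $r$, then there is $R>r$ such that $f=\ph$ satisfies
\begin{equation}\label{minor}
f(y)\ge f(\ox)+\la\ov,y-\ox\ra-\frac R2\|y-\ox\|^2\quad\text{for all }\;y\in\R^n.
\end{equation}
On $\B_\ve(\ox)$ this follows from \eqref{preg}. Prox-boundedness gives $C>0$ with $\ph(y)-\ph(\ox)-\la\ov,y-\ox\ra\ge-C(1+\|y-\ox\|^2)$ for all $y$, so \eqref{minor} holds outside the ball as soon as $R\ge2C(1+\ve^{-2})$.
\end{Remark}

\section{Variational Convexity via Inversion of Envelopes}\label{sec:vc}

From now on, $\oz:=\ox+\lm\ov$. We start with a routine estimate.

\begin{Lemma}[\bf location of proximal points]\label{loc}
Let $f$ be l.s.c., be finite at $\ox$, and satisfy \eqref{minor} with $R\ge0$. Let $\lm>0$ and $\lm R<1$. Then $\Prox_{\lm f}(z)\ne\emptyset$ for all $z$. Moreover, given $\eta>0$, for all $z$ close enough to $\oz$ and all $p\in\Prox_{\lm f}(z)$ we have
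$$
\|p-\ox\|<\eta,\qquad\|(z-p)/\lm-\ov\|<\eta,\qquad f(p)<f(\ox)+\eta.
$$
\end{Lemma}
\begin{proof}
The function $f+q(\cdot-z)$ is l.s.c.\ and, by \eqref{minor}, coercive, so it has a minimizer. Its value at any minimizer $p$ is at most its value at $\ox$. By \eqref{square} and \eqref{minor}, this gives
$$
\la\ov,p-\ox\ra-\frac R2\|p-\ox\|^2\le f(p)-f(\ox)\le\frac1\lm\la z-\ox,p-\ox\ra-\frac1{2\lm}\|p-\ox\|^2.
$$
Comparing the outer terms yields $(1-\lm R)\|p-\ox\|\le2\|z-\oz\|$, which implies the first two estimates. The third one then follows from the right-hand inequality.
\end{proof}

The next lemma replaces the equality of graphs \eqref{model} by an inequality between envelopes.

\begin{Lemma}[\bf envelope test for convex models]\label{test}
Let $\ph$ be l.s.c., prox-bounded, and prox-regular at $\ox$ for $\ov$. Take $\ve,r,R$ from Remark~{\rm\ref{rem}(iii)} and fix $\lm\in(0,1/R)$. For an l.s.c.\ convex function $\psi\colon\R^n\to\oR$ with $\psi\le\ph$ around $\ox$, the following are equivalent:

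{\bf(a)} $\psi$ is a convex model of $\ph$ at $(\ox,\ov)$.

{\bf(b)} $e_\lm\ph\le e_\lm\psi$ around $\oz$.

\noindent In this case, $e_\lm\ph=e_\lm\psi$ around $\oz$.
\end{Lemma}
\begin{proof}
Assume (a). Then $\ov\in\partial\psi(\ox)$, so Lemma~\ref{loc} applies to $\psi$ with the constant $0$ in \eqref{minor}. Take $z$ near $\oz$ and $p\in\Prox_{\lm\psi}(z)$. By that lemma and \eqref{fermat}, the pair $(p,(z-p)/\lm)$ belongs to the right-hand side of \eqref{model}. Hence $\ph(p)=\psi(p)$, and
$$
e_\lm\ph(z)\le\ph(p)+q(p-z)=\psi(p)+q(p-z)=e_\lm\psi(z).
$$

Now assume (b). By Lemma~\ref{loc} for $\ph$, there is a neighborhood $Z$ of $\oz$ on which (b) holds and such that each $z\in Z$ has a point $p\in\Prox_{\lm\ph}(z)$ with
\begin{equation}\label{near}
p\in\B_\ve(\ox)\quad\text{and}\quad\psi(p)\le\ph(p)<\ph(\ox)+\ve.
\end{equation}
For these $z$ and $p$ we have
\begin{equation}\label{chain}
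e_\lm\psi(z)\le\psi(p)+q(p-z)\le\ph(p)+q(p-z)=e_\lm\ph(z)\le e_\lm\psi(z),
\end{equation}
so equality holds throughout. Thus the envelopes agree on $Z$, $\ph(p)=\psi(p)$, and $p$ is a proximal point of {\em both} functions at $z$.

To verify \eqref{model}, choose open balls $U\subset\B_\ve(\ox)$ and $V\subset\B_\ve(\ov)$, centered at $\ox$ and $\ov$, with $\psi\le\ph$ on $U$ and $U+\lm V\subset Z$. Let $(x,v)$ belong to either side of \eqref{model}, and let $f\in\{\ph,\psi\}$ be the function on that side. Put $z:=x+\lm v$ and take $p$ as above. By prox-regularity if $f=\ph$, and by convexity if $f=\psi$, we have $f(p)\ge f(x)+\la v,p-x\ra-\frac r2\|p-x\|^2$. Since $p\in\Prox_{\lm f}(z)$, identity \eqref{square} gives
$$
0\ge f(p)+q(p-z)-f(x)-q(x-z)\ge\frac12\Big(\frac1\lm-r\Big)\|p-x\|^2.
$$
Therefore $x=p$. It follows from \eqref{fermat} and \eqref{near} that $(x,v)$ belongs to both sides of \eqref{model}, and $\ph(x)=\psi(x)$. This proves (a).
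\end{proof}

We can now prove the main result, which is \cite[Theorem~3.2]{kmp}.

\begin{Theorem}[\bf variational convexity and local convexity of envelopes]\label{main}
Let $\ph\colon\R^n\to\oR$ be l.s.c.\ and prox-bounded, let $\ph(\ox)<\infty$, and let $\ov\in\partial\ph(\ox)$. The following are equivalent:

{\bf(i)} $\ph$ is variationally convex at $\ox$ for $\ov$.

{\bf(ii)} $\ph$ is prox-regular at $\ox$ for $\ov$ and, for every sufficiently small $\lm>0$, the envelope $e_\lm\ph$ is convex on a neighborhood of $\ox+\lm\ov$.
\end{Theorem}
\begin{proof}
Assume (i), and let $\psi$ be a convex model. By Remark~\ref{rem}(ii), $\ph$ is prox-regular. For every $\lm\in(0,1/R)$, Lemma~\ref{test} gives $e_\lm\ph=e_\lm\psi$ around $\oz$. The function $e_\lm\psi$ is convex, being the infimum over $y$ of the jointly convex function $\psi(y)+q(y-z)$. Thus (ii) holds.

Assume (ii). Fix $\lm\in(0,1/R)$ and $\dd>0$ such that $e_\lm\ph$ is convex on an open ball containing $\B_{3\dd}(\oz)$. It is finite by Lemma~\ref{loc}, and hence continuous on this ball. Define
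\begin{equation}\label{psi}
\psi(x):=\sup\big\{e_\lm\ph(x+u)-q(u)\;\big|\;u\in\B_{2\dd}(\lm\ov)\big\}\quad\text{for }\;x\in\B_\dd(\ox),
\end{equation}
and $\psi(x):=\infty$ elsewhere. On the closed ball $\B_\dd(\ox)$ this is a supremum of continuous convex functions, so $\psi$ is l.s.c.\ and convex. Since $e_\lm\ph(x+u)\le\ph(x)+q(u)$, we have $\psi\le\ph$ on $\B_\dd(\ox)$; in particular, $\psi$ is proper. For $z\in\B_\dd(\oz)$ and $x\in\B_\dd(\ox)$, the choice $u=z-x$ is allowed in \eqref{psi} and gives
$$
\psi(x)+q(x-z)\ge e_\lm\ph(z).
$$
Taking the infimum over $x$ yields $e_\lm\psi\ge e_\lm\ph$ on $\B_\dd(\oz)$. By Lemma~\ref{test}, $\psi$ is a convex model, which proves (i).
\end{proof}

Note that the proof of (ii)$\Longrightarrow$(i) uses only {\em one} value $\lm\in(0,1/R)$.

\section{Variational Strong Convexity via Inversion of Envelopes}\label{sec:svc}

Lemma~\ref{test} applies in particular to strongly convex functions $\psi$. To obtain \cite[Theorem~4.4]{kmp}, it remains to keep track of the modulus, which we do by inserting a dilation into \eqref{psi}.

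\begin{Theorem}[\bf variational strong convexity with exact moduli]\label{strong}
In the setting of Theorem~{\rm\ref{main}}, the following are equivalent for each $\sigma>0$:

{\bf(i)} $\ph$ is variationally strongly convex at $\ox$ for $\ov$ with modulus $\sigma$.

{\bf(ii)} $\ph$ is prox-regular at $\ox$ for $\ov$ and, for every sufficiently small $\lm>0$, the envelope $e_\lm\ph$ is strongly convex with modulus $\sigma/(1+\sigma\lm)$ on a neighborhood of $\ox+\lm\ov$.

\noindent For {\rm(ii)}$\Longrightarrow${\rm(i)}, one value $\lm\in(0,1/R)$ suffices, where $R$ is taken from Remark~{\rm\ref{rem}(iii)}.
\end{Theorem}
\begin{proof}
Write $\al:=1+\sigma\lm$ and $\mu:=\sigma/\al$. Assume (i), and let $\psi$ be a convex model with modulus $\sigma$. As before, $\ph$ is prox-regular and $e_\lm\ph=e_\lm\psi$ around $\oz$ for every $\lm\in(0,1/R)$. Completing the square gives
$$
e_\lm\psi(z)-\frac\mu2\|z\|^2=\inf_y\Big\{\psi(y)-\frac\sigma2\|y\|^2+\frac1\al\,q(\al y-z)\Big\}.
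$$
The expression in braces is jointly convex in $(y,z)$, and (ii) follows.

Conversely, let $\ph$ be prox-regular. Fix $\lm\in(0,1/R)$ and $\dd>0$ such that $e_\lm\ph-\frac\mu2\|\cdot\|^2$ is convex on an open ball containing $\B_{(1+2\al)\dd}(\oz)$. Define
$$
\psi(x):=\sup\big\{e_\lm\ph(\al x+u)-q(\al x+u-x)\;\big|\;u\in\B_{(1+\al)\dd}(\oz-\al\ox)\big\}\quad\text{for }\;x\in\B_\dd(\ox),
$$
and $\psi(x):=\infty$ elsewhere. Each function under the supremum is continuous and strongly convex on $\B_\dd(\ox)$ with modulus
$$
\mu\al^2-(\al-1)^2/\lm=\sigma\al-\sigma^2\lm=\sigma.
$$
Hence $\psi$ is l.s.c.\ and strongly convex with modulus $\sigma$. The definition of $e_\lm\ph$ gives $\psi\le\ph$ on $\B_\dd(\ox)$. For $z\in\B_\dd(\oz)$ and $x\in\B_\dd(\ox)$, the admissible choice $u=z-\al x$ gives $\psi(x)+q(x-z)\ge e_\lm\ph(z)$. Thus $e_\lm\psi\ge e_\lm\ph$ on $\B_\dd(\oz)$, and Lemma~\ref{test} yields (i).
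\end{proof}

The version without a prescribed modulus, \cite[Theorem~4.5]{kmp}, follows immediately.

\begin{Corollary}[\bf variational strong convexity without prescribed moduli]\label{cor}
In the setting of Theorem~{\rm\ref{main}}, $\ph$ is variationally strongly convex at $\ox$ for $\ov$ if and only if it is prox-regular there and $e_\lm\ph$ is strongly convex around $\ox+\lm\ov$ for every sufficiently small $\lm>0$.
\end{Corollary}
\begin{proof}
Necessity is contained in Theorem~\ref{strong}. For sufficiency, fix a small $\lm\in(0,1/R)$ and a local modulus $\mu>0$ of $e_\lm\ph$, decreased if necessary so that $\lm\mu<1$. Then $\mu=\sigma/(1+\sigma\lm)$ for $\sigma:=\mu/(1-\lm\mu)$, and the last assertion of Theorem~\ref{strong} applies.
\end{proof}

\begin{Remark}[\bf extension to Hilbert spaces]
Theorems~\ref{main} and \ref{strong} and Corollary~\ref{cor} remain true for norm-l.s.c.\ functions on a Hilbert space. Weak sequential lower semicontinuity, which \cite[Theorem~3.4]{kkmp} assumes to construct models in reflexive spaces, is not needed. Finite dimension was used in only two places.

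The first is the continuity of $e_\lm\ph$ on a ball where it is convex. This persists because $e_\lm\ph$ is finite by \eqref{minor} and bounded above by $\ph(\ox)+q(\ox-\cdot)$.

The second is the existence of proximal points. For the convex function $\psi$ this is classical. For $\ph$ it is needed only under assumption (b) of Lemma~\ref{test}, with $z$ near $\oz$. Take a minimizing sequence $\{p_k\}$ for $\ph+q(\cdot-z)$ with values not exceeding the value at $\ox$. The estimates of Lemma~\ref{loc} apply to these points, so $\psi(p_k)\le\ph(p_k)$. By (b), the sequence is also minimizing for the strongly convex function $\psi+q(\cdot-z)$, and hence it converges in norm. Its limit belongs to $\Prox_{\lm\ph}(z)$ by lower semicontinuity.
\end{Remark}

\section{Conclusions and Future Research}\label{sec:concl}

The envelope characterizations of variational convexity reduce to the chain of inequalities \eqref{chain} and the explicit model \eqref{psi}. Beyond the definitions and the three properties of $\partial$ listed in Section~\ref{sec:prel}, the proof uses the Weierstrass theorem, continuity of finite convex functions, and preservation of convexity under suprema and partial minimization.

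Compared with \cite{kmp}, it dispenses with Rockafellar's subgradient characterizations, with local monotonicity, with Lipschitz continuity of proximal mappings, and with gradients of envelopes. In the strong case, it also removes the two lemmas on quadratic shifts and the separate proof for unspecified moduli. The second-order results of \cite[Sections~5--7]{kmp} rely on further coderivative tools and are not reproved here.

The Hilbert structure enters the argument through expansions of squares such as \eqref{square}. It would be interesting to find a counterpart of \eqref{psi} for the tilted envelopes used in Banach spaces in \cite{kkmp}.

\end{document}
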